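\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\def\QED{\hspace*{\fill}\mbox{\rule[0pt]{0.7em}{0.7em}}}
\def\one{\mathbf{1}}

\title{\bf Broadcast Gossip on Digraphs: Attainable Averages and Schedule Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which weighted averages broadcast gossip can compute when the digraph and the mixing weights are fixed and only the order of the speakers can be chosen. Every positive weight vector is attained exactly, by a schedule with bounded silences, if and only if the matrix of mixing odds has spectral radius below one. If a common mixing weight is at most a small absolute constant divided by the maximum degree, the schedule can also be short. For fixed degree bound and weight, $O(N\ln^4(N/\delta))$ broadcasts compute any weighted average to accuracy $\delta$ on every strongly connected digraph with $N$ nodes. This is optimal up to logarithmic factors. Designing clock probabilities and sender weights, which controls only the expected limit, can require $2^{\Omega(N)}$ broadcasts.
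\end{abstract}

\section{Introduction}
\emph{Broadcast gossip} \cite{aysal} is among the simplest consensus schemes: one node transmits its state, and its out-neighbors move towards it. The limit is a weighted average of the initial states, with weights that depend on the random order of the speakers. Its mean square deviation from the true average is bounded in \cite{fh}, and the effect of this randomness on distributed stochastic approximation (DSA) is quantified in \cite{mbf}. Exact averages over one-way links are usually recovered by adding companion variables or memory, \emph{e.g.}, \cite{wr,lsy}. Stankovi\'c, Ili\'c and Stankovi\'c \cite{sis} keep the plain scheme and show that the \emph{expectation} $\bar\phi$ of the weight vector $\phi$ can be placed at any positive target by designing clock probabilities (their Algorithm~A) or sender weights (their Algorithm~B).

Deterministic orders have been studied with other aims. Finite-time consensus is treated in \cite{shi} for pairwise exchanges and in \cite{hsj} for freely chosen matrices. The existence of an order leading to some consensus is decided in \cite{chj}, and \cite{cbl} characterizes pairwise schemes whose limit does not depend on the order. The closest result known to us comes from fractal geometry. For the complete digraph on three nodes with self-weight $\beta$, the possible vectors $\phi$ form the overlapping Sierpi\'nski gasket of \cite{bms}, which has no holes exactly when $\beta\ge2/3$. There every broadcast is a contracting similitude. On a sparse digraph no single broadcast is a strict contraction, and convergence and its speed become the main issues.

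In this paper we ask whether \emph{$\phi$ itself can be designed, by choosing only who speaks next}. The first contribution is a \emph{sharp spectral threshold}, valid for every strongly connected digraph and arbitrary link weights (Theorem~1). Sufficiently far above the threshold, almost no vector is attainable (Theorem~2). The second and main contribution is a \emph{schedule of nearly linear length} on every strongly connected digraph of bounded degree, for small constant mixing weights (Theorem~3). The bound involves no spectral gap, diameter or balance condition. The third contribution consists of lower bounds, which show that this length is nearly optimal and that the designs of \cite{sis} can be exponentially slower (Theorem~4).

We use absolute probability sequences and their Markov chains, a classical tool \cite{bl,tn}. The resulting weight dynamics resembles chip-firing on digraphs \cite{bjl}, with transfers proportional to the holdings of the receivers.

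\section{Problem formulation and algorithm}
Let ${\cal G}=({\cal N},{\cal E})$ be a loopless digraph on $N\ge2$ nodes, and let ${\cal N}_i^o$ be the set of out-neighbors of $i$. Each link carries a fixed number $\beta_{ij}\in(0,1)$. When node $i$ broadcasts, every $j\in{\cal N}_i^o$ sets
\[
X^j_{n+1}=\beta_{ij}X^j_n+(1-\beta_{ij})X^i_n,
\]
and the other states do not change. We write this as $X_{n+1}=A^{[i]}X_n$. As in Theorems~3 and~4 of \cite{sis}, links are reliable and the design is done off-line. Throughout we assume:

(A.1) Every node of ${\cal G}$ can be reached from every other node.

A \emph{schedule} is a finite or infinite sequence of speakers $i_0,i_1,\dots$. Put $\Phi(n)=A^{[i_{n-1}]}\cdots A^{[i_0]}$. Let ${\cal S}$ be the simplex of probability row vectors. The \emph{error} with respect to $w\in{\cal S}$ is
\[
|\Phi(n)-\one w|=\max_j\|\Phi_j(n)-w\|_1,
\]
where $\Phi_j$ denotes the $j$-th row. It is nonincreasing in $n$. A schedule \emph{attains} $w$ if the error tends to zero, that is, if all states tend to $wX_0$ for every $X_0$. An infinite schedule is \emph{regular} if, for some $T$, every node speaks in every $T$ consecutive instants.

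Define the \emph{odds matrix} $B=[b_{ij}]$ by $b_{ij}=(1-\beta_{ij})/\beta_{ij}$ on links and $b_{ij}=0$ elsewhere. Let $\rho$ be its spectral radius, and let $v\in{\cal S}$ be the positive vector with $Bv^T=\rho v^T$. For positive $\phi\in{\cal S}$ put
\[
\kappa_i(\phi)=\frac1{\phi_i}\sum_jb_{ij}\phi_j .
\]
The equation $\phi=\phi'A^{[i]}$ has the unique solution
\begin{equation}\label{fire}
\phi'_i=(1-\kappa_i(\phi))\phi_i,\qquad \phi'_j=(1+b_{ij})\phi_j\quad(j\ne i).
\end{equation}
Thus the speaker passes the fraction $\kappa_i$ of its \emph{weight} $\phi_i$ to its listeners. Applying (\ref{fire}) along a schedule, from $\phi(0)=w$, gives vectors $\phi(n)$ with
\begin{equation}\label{cons}
w=\phi(n)\Phi(n).
\end{equation}

\emph{Greedy schedule.} At instant $n$, choose a speaker minimizing $\kappa_i(\phi(n))$.

The vectors $\phi(n)$ are used only by the designer. The nodes store and transmit nothing except $X^j$.

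\section{Convergence Analysis}
\subsection{The Spectral Threshold}
The following lemma uses an induction over subsets of the kind applied to balanced chains in \cite{tn}. Write $w_{\min}=\min_iw_i$.

\begin{lemma}
Let $\phi(0)=w$ be positive, and suppose that $\kappa_{i_n}(\phi(n))\le\lambda<1$ at every step. Let $c=\frac12(1-\lambda)\min_{\cal E}(1-\beta_{ij})$. Then $\phi_j(n)\ge w_{\min}c^{N-1}$ for all $j$ and $n$.
\end{lemma}

{\bf Proof:} All weights stay positive. The total weight $\phi(S)$ of a set $S$ decreases only when some $i\in S$ with an out-neighbor $j\notin S$ speaks. After such a step,
\[
\phi'(S)\ge(1-\lambda)\phi_i\ge(1-\lambda)b_{ij}\phi_j=(1-\lambda)(1-\beta_{ij})\phi'_j\ge2c\phi'_j .
\]
As $2c\le1$, this gives $\phi'(S)\ge c\,\phi'(S\cup\{j\})$. Let $m_k$ be the infimum of the weight of a $k$-element set over all such sets and all times. Then $m_N=1$ and $m_k\ge\min\{w_{\min},cm_{k+1}\}$, which proves the claim. \QED

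\begin{theorem}
Under (A.1) the following are equivalent:

a) $\rho<1$;

b) every positive $w\in{\cal S}$ is attained by a regular schedule;

c) $v$ is attained by a regular schedule.

\noindent If $\rho<1$, the greedy schedule is regular and attains $w$ at a geometric rate. If $\rho>1$, there is a neighborhood of $v$ in which no vector is attained by any schedule.
\end{theorem}

{\bf Proof:} Consider first any regular schedule. The matrices $A^{[i]}$ have positive diagonals, so by (A.1) each product of $(N-1)T$ consecutive factors is positive. There are finitely many such products. Hence the largest distance between two rows of $\Phi(n)$ tends to zero geometrically. The column minima are nondecreasing, so the schedule attains a positive vector.

Assume a). For positive $\phi$, an index $i$ maximizing $\phi_i/v_i$ satisfies $\kappa_i(\phi)\le\kappa_i(v)=\rho$. Lemma~1 therefore applies to the greedy schedule, and all weights stay above some $m>0$. While a node $j$ is silent, its weight never decreases, and each broadcast of an in-neighbor $i$ multiplies it by $1+b_{ij}$. So $i$ speaks at most $K=\ln(1/m)/\min_{\cal E}\ln(1+b_{ij})$ times during this silence.

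Suppose that a nonempty proper set of nodes is silent during $t$ consecutive instants. By (A.1) it has an in-neighbor outside it. This node is also silent during a subinterval whose length $t'$ satisfies $t'+1\ge(t+1)/(K+1)$. The whole network is never silent, so iteration shows that every silence is shorter than $(K+1)^{N-1}$. The schedule is thus regular. By (\ref{cons}), $w$ is a convex combination of the rows of $\Phi(n)$, so these rows converge geometrically to $w$. This proves b), which implies c).

Assume c). The schedule $i_1,i_2,\dots$ is regular and attains a positive vector $\phi'$, with $v=\phi'A^{[i_0]}$. By (\ref{fire}), $0<\phi'_{i_0}=(1-\rho)v_{i_0}$, which gives a).

Finally, for $n\ge1$ all rows of $\Phi(n)$ lie in the closed set ${\cal S}A^{[i_0]}$. By (\ref{fire}), every positive attainable $w$ therefore has $\min_i\kappa_i(w)\le1$. This fails near $v$ if $\rho>1$. \QED

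\begin{remark}
If all out-degrees equal $\Delta$ and $\beta_{ij}=\beta$, then $v=\one^T/N$. The exact arithmetic mean is then attained by a regular schedule if and only if $\beta>\Delta/(\Delta+1)$. The digraph need not be balanced.
\end{remark}

\begin{remark}
With independent speakers chosen with probabilities $p_i>0$, the limit vector exists almost surely \cite[Lemma~1]{sis}. Every finite schedule has positive probability and the error is monotone, so the support of this vector is the closure of the attainable set. The support is therefore the whole simplex when $\rho<1$, and it has a hole when $\rho>1$.
\end{remark}

\subsection{Above the Threshold}
\begin{theorem}
Let all in-degrees and out-degrees equal $\Delta$, and let $\beta_{ij}=\beta$. If $e(\Delta+1)^2\beta^\Delta<1$, the closure of the attainable set has Lebesgue measure zero in ${\cal S}$.
\end{theorem}

{\bf Proof:} We combine a volume count, as in \cite[Proposition~4.3]{bms}, with the normal form of \cite{cf}. Call $i$ and $k$ dependent if $\{i\}\cup{\cal N}_i^o$ meets $\{k\}\cup{\cal N}_k^o$. Otherwise $A^{[i]}$ and $A^{[k]}$ commute. Each node is dependent on at most $D=(\Delta+1)^2$ nodes, itself included.

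In a schedule of length $n$, give each broadcast a level one higher than the highest level of an earlier dependent broadcast, or level one if there is none. The sets $S_1,S_2,\dots$ of speakers at the successive levels determine $\Phi(n)$. Each element of $S_{t+1}$ is dependent on an element of $S_t$. Using $D$ bits per broadcast to point to elements of the next level, we can encode these sets by $S_1$ and a string of $Dn$ bits with at most $n$ ones. Hence there are at most $2^N(eD)^n$ distinct products.

The closed simplices ${\cal S}\Phi(n)$ cover the attainable set, and each has relative volume $\det\Phi(n)=\beta^{\Delta n}$. Let $n\to\infty$. \QED

On these digraphs, then, every positive vector is attainable when $1-\beta<1/(\Delta+1)$, and almost none is when $1-\beta>(1+2\ln(\Delta+1))/\Delta$.

\section{Schedule Design}
\subsection{Construction}
The proof of Theorem~1 gives no useful bound on the convergence time. We now build a fast schedule under the following assumption.

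(A.2) All in-degrees and out-degrees are at most $\Delta$, $\beta_{ij}=\beta$ on all links, and $b=(1-\beta)/\beta$ satisfies $\Delta b\le\sigma:=1/40$.

All constants in $O(\cdot)$ are absolute. The plan is to collect most of the weight at one node and to carry it around the network. A broadcast also feeds unintended listeners, and a system of thresholds will make them return this weight quickly.

Fix an integer $L\ge\ln(1/b)$, so that $L\ge4$, and put $\eta=e^{-L}$. Until Theorem~3, assume $w_{\min}\ge\eta$. Let $d(i,j)$ be the directed distance from $i$ to $j$.

\begin{lemma}
There are a node $s$ and a closed walk from $s$, of positive length at most $N\min\{L+1,N\}$, that visits every $i$ with $d(i,s)\le L$.
\end{lemma}

{\bf Proof:} Start with any node $s_1$. Given $s_1,\dots,s_t$, choose a new node $s_{t+1}$ with $d(s_{t+1},s_t)\le L$, as long as one exists. Let $s=s_t$ be the last node chosen; then $t\ge2$, and every $i$ with $d(i,s)\le L$ has been chosen. Join $s_t,s_{t-1},\dots,s_1,s_t$ by shortest paths. \QED

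The designer maintains the weights $\phi$, thresholds $g_1,\dots,g_N$, and a set $H$ of \emph{held} nodes. The other nodes are \emph{released}. Initially $\phi=g=w$ and $H={\cal N}$.

\emph{Hand-over.} Let $(r,r')$ be a link with $r,r'\in H$. Call $r$ the \emph{donor} and $r'$ the \emph{recipient}. A hand-over is a sequence of \emph{frames}. Each frame first multiplies all thresholds by $e^{-\sigma}$ and then gives a turn to $i=1,\dots,N$. If $\phi_i\le g_i$, nothing happens in this turn. Otherwise $i$ is \emph{activated}, and the following is done:

1) if $i$ is released or is the donor, and $\kappa_i(\phi)\le1/2$, then $i$ broadcasts and $\phi$ is updated by (\ref{fire});

2) if $i$ is the donor and did not broadcast, it is released;

3) $g_i$ is replaced by $\max\{g_i,\phi_i\}$.

\noindent The hand-over ends with the frame in which the donor is released.

\emph{Gathering.} Take a spanning tree directed towards $s$. Each node other than $s$ hands over to its parent, after all its children have handed over to it. At the end $H=\{s\}$.

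\emph{Tour.} For each successive link $(r,r')$ of the walk of Lemma~2, we start with $H=\{r\}$ and add $r'$ to $H$. If $\phi_{r'}<\eta$, we make a \emph{transfer}: we move the weight $\eta-\phi_{r'}$ from $r$ to $r'$ and replace $g_{r'}$ by $\max\{g_{r'},\eta\}$. Then $r$ hands over to $r'$.

The \emph{plan} consists of the gathering followed by \emph{epochs} of $15L$ tours each. Its \emph{steps} are its broadcasts and transfers. A step is \emph{essential} if it is a broadcast by a node of weight at least $\eta$. The network will execute only the essential steps. In particular, transfers are just bookkeeping.

\subsection{Analysis of the Plan}
\begin{lemma}
Before and after every turn and every transfer:

a) each released node satisfies $\kappa_i(\phi)\ge1/5$;

b) the nodes whose distance to $H$ is at least $d$ have total weight at most $8^{-d}$.
\end{lemma}

{\bf Proof:} We show by induction that
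\begin{align}
&g_i/2\le\phi_i\le e^{2\sigma}g_i&&\text{for all }i,\label{i1}\\
&g_i\le2e^{2\sigma}b\sum_{j\in{\cal N}_i^o}g_j&&\text{for released }i.\label{i2}
\end{align}
These hold initially. They imply $\kappa_i\ge e^{-4\sigma}/4>1/5$ for released $i$, which is a). Let $M_d$ be the total weight in b), with $d\ge1$. Summing $\phi_i\le5b\sum_{j\in{\cal N}_i^o}\phi_j$ over the nodes concerned gives $M_d\le5b\Delta M_{d-1}\le M_{d-1}/8$, which is b).

After the turn of $i$, and after a transfer to $i$, we have $\phi_i\le g_i$. Before its next turn the thresholds are lowered once and each in-neighbor speaks at most once. As $(1+b)^\Delta\le e^\sigma$, the upper bound in (\ref{i1}) is preserved.

The ratio $\phi_i/g_i$ can decrease in three ways. A broadcast by $i$ takes it from above $1$ to above $1/2$. Raising $g_i$ makes it $1$. Before a transfer out of $i$, this node was the recipient in the preceding frame, so the ratio is at least $e^\sigma/2$; also $\phi_i\ge7/8$ by b). The transfer multiplies $\phi_i$ by at least $1-8e^{-4}/7>e^{-\sigma}$. So the lower bound is preserved.

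Inequality (\ref{i2}) survives a common scaling of the thresholds and any increase of those on its right side. If a released node broadcasts, its new weight is at most $\frac45e^{2\sigma}g_i<g_i$, so $g_i$ is not raised. If a released node or the donor is activated and does not broadcast, then $\kappa_i>1/2$. Its new threshold is $\phi_i<2b\sum_{j\in{\cal N}_i^o}\phi_j$, and (\ref{i2}) follows from (\ref{i1}). \QED

\begin{lemma}
Each hand-over ends after $O(L/b)$ frames. The first $h\ge N-1$ hand-overs, with their transfers, contain $O(hNL/b)$ steps, of which $O(hL/b)$ are essential.
\end{lemma}

{\bf Proof:} The recipient starts with weight at least $\eta$. During the gathering this holds because it has not yet spoken, and during a tour it is ensured by the transfer. The recipient is silent, so the donor speaks at most $L/\ln(1+b)\le2L/b$ times. By (\ref{i1}) and $e^{28\sigma}>2$, the donor is activated at least once in every 28 frames. At each activation it speaks or is released. This bounds the numbers of frames and steps.

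To count essential steps, consider $\Theta=\sum_j\ln(\phi_j+\eta)\in[-NL,N]$. Let $i$ broadcast, and put $u=\kappa_i\phi_i$. By $\ln(1+x)\le x$ and the concavity of $x/(x+\eta)$, the change in $\Theta$ is at most
\[
\sum_{j\in{\cal N}_i^o}\frac{b\phi_j}{\phi_j+\eta}-\frac u{\phi_i+\eta}\le\frac u{u/\sigma+\eta}-\frac u{\phi_i+\eta}.
\]
For a donor this is at most $\sigma$. For a released node $u/\sigma\ge8\phi_i$, so the change is nonpositive. If also $\phi_i\ge\eta$, it is at most $\kappa_i(\frac18-\frac12)\le-\frac3{40}$. A transfer raises $\Theta$ by at most $\ln2$. Released nodes therefore make $O(NL+hL/b)$ essential broadcasts, and donors make at most $2hL/b$. \QED

It remains to show that the plan mixes. Let $\phi(k)$ be the weight vector after $k$ steps. Each step has a stochastic matrix $A_k$ with $\phi(k)=\phi(k+1)A_k$. For a broadcast this is $A^{[i]}$. For a transfer of size $a$ it is the identity, except that row $r'$ has $a/\eta$ in column $r$ and $1-a/\eta$ in column $r'$.

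Define a Markov chain $Z_k$, the \emph{token}, by
\[
P\{Z_k=i,\ Z_{k+1}=j\}=\phi_j(k+1)[A_k]_{ji}.
\]
Then $Z_k$ has law $\phi(k)$, and the reversed chain has transition matrices $A_k$. When $i$ broadcasts, a token at $i$ moves to $j\in{\cal N}_i^o$ with probability $\pi_j=b\phi_j/\phi_i$, and $\sum_j\pi_j=\kappa_i$. A token elsewhere stays in place. Call a node \emph{light} when its weight is below $\eta$.

\begin{lemma}
Let $n$ be the number of steps in the gathering and the first $M$ epochs, and let $\Psi=A_{n-1}\cdots A_0$. Let $\theta$ be the probability that the token starts at least one of these tours at a light node. Then $\theta\le15LMN\eta$ and
\begin{equation}\label{mix}
\sum_j\phi_j(n)\|\Psi_j-w\|_1\le2(3/4)^M+4\theta .
\end{equation}
\end{lemma}

{\bf Proof:} The bound on $\theta$ is a union bound. Consider an epoch running from time $k_0$ to time $k_1$. Say that the token \emph{fails} if it starts none of the tours of this epoch at a light node and $Z_{k_1}\ne s$. We show that, given any value of $Z_{k_0}$, it fails with probability at most $1/2$. We may assume that $Z_{k_0}$ is not light.

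Let $\tau$ be the first $k\ge k_0$ with $\phi_{Z_k}(k)\ge1/3$. Put
\[
U_k=2L+\ln\frac1{\phi_{Z_k}(k)}\quad(k<\tau),\qquad U_k=0\quad(k\ge\tau).
\]
We claim that, for $k<\tau$ and conditionally on the past,
\begin{equation}\label{drift}
E\{U_{k+1}-U_k\}\le-P\{Z_{k+1}\ne Z_k\}.
\end{equation}
The source of a transfer has weight at least $7/8$, so the token is not there. If the token is not at the speaker, it stays at a node whose weight does not decrease, and (\ref{drift}) holds. Suppose that it is at the speaker $i$, and write $\kappa=\kappa_i$. Since $\phi_i/\phi'_j\le b/\pi_j$, the expected change of the logarithmic term is at most
\[
-(1-\kappa)\ln(1-\kappa)+\sum_j\pi_j\ln\frac b{\pi_j}\le\kappa+\kappa\ln\frac\sigma\kappa,
\]
by Jensen's inequality. Reaching $\tau$ lowers $U$ by at least $2L$ more.

If $i$ is released, the last bound is at most $\kappa(1-\ln8)<-\kappa$. If $i$ is the donor $r$, then $\phi_r<1/3$, and Lemma~3 gives $\phi_{r'}\ge1-\frac13-\frac18>\frac12$. Hence $\kappa\ge b$ and $\pi_{r'}\ge\kappa/2$, and a move to $r'$ triggers $\tau$. The expected change of $U$ is then at most $\kappa(1+\ln(\sigma/b)-L)\le\kappa(1+\ln\sigma)<-\kappa$. This proves (\ref{drift}).

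Consequently, the expected number of moves between $k_0$ and $\min\{\tau,k_1\}$ is at most $U_{k_0}\le3L$. Suppose that the token starts a tour at a node $j$ that is not light. Lemma~3 gives $e^{-L}\le8^{-d(j,s)}$, so $d(j,s)\le L$ and the walk visits $j$. At some time in this tour $H=\{j\}$ and $\phi_j\ge7/8$. By then the token has either moved or reached $\tau$. Thus, if $\tau>k_1$ and no tour is started at a light node, the token makes at least $15L$ moves. By Markov's inequality this event has probability $\alpha\le1/5$.

On the other hand, for $k\le k_1$ and $\phi_j(k)\ge1/3$,
\[
P\{Z_{k_1}\ne s\mid Z_k=j\}\le\frac{1-\phi_s(k_1)}{\phi_j(k)}\le\frac38 .
\]
By the Markov property at $\tau$, the failure probability is at most $\alpha+\frac38(1-\alpha)\le\frac12$.

Now run two independent tokens. In each epoch, given the past, neither fails with probability at least $1/4$. In that case they meet at $s$, or one of them starts a tour at a light node. So the probability that they never meet is at most $(3/4)^M+2\theta$. Apply the coupling inequality given $Z_0=i$, and average over $i$:
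\[
\sum_{i,j}\bigl|P\{Z_0=i,Z_n=j\}-w_i\phi_j(n)\bigr|\le2(3/4)^M+4\theta .
\]
This is (\ref{mix}), because $P\{Z_0=i,Z_n=j\}=\phi_j(n)\Psi_{ji}$. \QED

\subsection{Convergence Rate}
\begin{theorem}
Assume (A.1) and (A.2).

a) For every $w\in{\cal S}$ and $0<\delta<1$, there is a schedule with error at most $\delta$ and length
\[
O\Bigl(\frac Nb\ln^4\frac N{b\delta}\Bigr).
\]

b) For every positive $w\in{\cal S}$, there is an infinite schedule attaining $w$ whose error is at most $\delta$ after $O(N^2b^{-1}L^2(L+\ln(1/\delta)))$ broadcasts, for all $0<\delta<1$. Here $L=\lceil N\ln(5/b)+\ln(1/w_{\min})\rceil$.
\end{theorem}

{\bf Proof:} a) Take $L=\lceil C\ln(N/(b\delta))\rceil$, with $C$ a large absolute constant. Run the plan from $\tilde w=(1-N\eta)w+\eta\one^T$ for $M=4L$ epochs. Note that $\tilde w_{\min}\ge\eta$ and $\|\tilde w-w\|_1\le2N\eta$. By Lemma~2 there are $O(NL^3)$ hand-overs. By Lemma~4 there are $n=O(N^2L^4/b)$ steps, of which $O(NL^4/b)$ are essential. Since $\phi_s(n)\ge7/8$ and $(3/4)^{4L}\le\eta$, Lemma~5 gives
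\[
\|\Psi_s-\tilde w\|_1=O(NL^2\eta).
\]

Let $\Phi$ be the product of the essential steps alone. Run two reversed chains from $s$, one with the matrices $A_k$ and one with each nonessential matrix replaced by the identity. Their final laws are $\Psi_s$ and $\Phi_s$. They can be coupled to agree until the first chain moves in a nonessential step. The token moves in any given nonessential step with probability at most $\eta$, and conditioning on $Z_n=s$ multiplies this by at most $8/7$. Hence $\|\Phi_s-\Psi_s\|_1\le\frac{16}7n\eta$.

It remains to copy the row $\psi=\Phi_s$ to the other nodes. Let the nodes speak in breadth-first order from $s$, each $m=\lceil2L/b\rceil$ times in succession, so that $\beta^m\le\eta$. Call $s$, and all out-neighbors of nodes that have finished, informed. Each speaker is informed when it starts. When it finishes, the rows of its out-neighbors are within $2\eta$ of its own row, and the other rows are unchanged. So each speaker increases the largest distance of an informed row from $\psi$ by at most $2\eta$. This phase adds $O(NL/b)$ broadcasts and at most $2N\eta$ to the error.

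The total error is $O(N^2L^4e^{-L}/b)$, which is at most $\delta$ for large $C$.

b) Run the plan from $w$ indefinitely, with the stated $L$. All broadcasts have $\kappa_i\le1/2$. Until a first transfer, Lemma~1 applies with $c=(1-\beta)/4\ge b/5$ and keeps all weights at least $\eta$. Hence there is no transfer, every step is essential, and $\theta=0$. By (\ref{mix}), the error after $M$ epochs is at most $2e^L(3/4)^M$. Lemmas~2 and~4 bound the number of broadcasts by $O(MN^2L^2/b)$. Take $M=O(L+\ln(1/\delta))$. \QED

\begin{theorem}
a) Under (A.2), every schedule with error at most $\delta$ has length at least $(N-1)\ln(1/\delta)/(\Delta b)$.

b) Let $N=2k\ge4$, and let ${\cal G}$ have the links $(i,i+1)$, $(i,i-1)$ and $(i,i-2)$ whenever both ends lie in $\{1,\dots,N\}$. Choose the speakers independently with any probabilities $p_i$, and take any sender weights $\beta_{ij}=\beta_i$. If the mean matrix $\bar A=\sum_ip_iA^{[i]}$ satisfies $w\bar A=w$ for $w=\one^T/N$, then
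\[
E|\Phi(n)-\one w|\ge1-n\,2^{3-N/2}.
\]
\end{theorem}

{\bf Proof:} a) A row vector $y$ with $y\one=0$ satisfies $\|y\Phi(n)\|_1=\|y(\Phi(n)-\one w)\|_1\le\delta\|y\|_1$. So $N-1$ eigenvalues of $\Phi(n)$ have modulus at most $\delta$, and the remaining one is $1$. Therefore $\delta^{N-1}\ge\det\Phi(n)\ge(1+b)^{-\Delta n}\ge e^{-\Delta bn}$.

b) Put $x_i=p_i(1-\beta_i)$, so that $\bar A_{ji}=x_i$ for $(i,j)\in{\cal E}$. Since $\bar A$ is doubly stochastic, the flows into and out of $\{1,\dots,l\}$ are equal. Thus $x_l=2x_{l+1}+x_{l+2}$ for $2\le l\le N-2$, and $x_{k+1}+x_{k+2}\le x_k\le2^{2-k}$.

Let $X_0$ be the indicator of $\{k+1,\dots,N\}$. The quantity $\max_{j\le k}X^j_n$ increases only when $i\in\{k+1,k+2\}$ speaks, and then by at most $1-\beta_i$. Hence $EX^1_n\le n2^{2-k}$. Finally, $\|\Phi_1(n)-w\|_1\ge1-2X^1_n$. \QED

\begin{remark}
The digraph in b) has degrees at most three. On it, Algorithms~A and~B of \cite{sis}, or any combination of them, need $2^{N/2-4}$ broadcasts to bring the expected error down to $1/2$. With the constant weight $1-\beta=1/121$, Theorem~3 reaches error $\delta$ in $O(N\ln^4(N/\delta))$ broadcasts.
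\end{remark}

\begin{remark}
The schedules do not depend on the data. A DSA algorithm can run the schedule of Theorem~3a) between successive local updates. It then uses a deterministic mixing matrix $\Phi$, every stationary probability vector $\pi$ of which satisfies $\|\pi-w\|_1=\|\pi(\Phi-\one w)\|_1\le\delta$.
\end{remark}

\section{Examples}
The following examples show that at $\rho=1$, if irregular schedules are admitted, the answer depends on the digraph.

\emph{Example 1:} Take two nodes and $\beta=1/2$. A schedule attains $\sum_{n\ge0}2^{-n-1}e_{i_n}$, where $e_i$ is the $i$-th unit row vector. Every $w$ is therefore attained through a binary expansion. The vector $v=(1/2,1/2)$ requires one node to fall silent forever, in agreement with Theorem~1.

\emph{Example 2:} Take the directed cycle $1\to2\to3\to1$, $\beta=1/2$ and $w=\one^T/3$. A schedule attaining $w$ must keep $\phi(n)=w\Phi(n)^{-1}$ nonnegative, since $w\in{\cal S}\Phi(n)$. By symmetry let node 1 speak first, so that $3\phi(1)=(0,2,1)$. Broadcasts of node 3 now leave the weights unchanged. Node 2 can speak only once, giving $(0,1,2)$, and node 1 cannot speak again. Rows 2 and 3 of $\Phi(n)$ are thus eventually constant, and they differ because $\Phi(n)$ is invertible. So no schedule attains the mean, although the greedy schedule does so for every $\beta>1/2$.

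\section{Conclusion}
The order of the speakers is enough to design the limit of broadcast gossip. Regular schedules attain all positive weight vectors exactly when the odds matrix has spectral radius below one. For a common weight with $\Delta b\le1/40$, any prescribed accuracy is reached with a number of broadcasts nearly linear in $N$, on every strongly connected digraph. On digraphs with all degrees equal to $\Delta$, this condition is within a factor of 40 of the threshold. We have not proved fast convergence in the remaining range $1/40<\Delta b<1$. For a single schedule attaining $w$ exactly, our bound is polynomial in $N$, and we do not know whether it can be made nearly linear.

\end{document}
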